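# Online maximum k-vertex coverage: when the ratio 1/2 can be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online maximum $k$-vertex coverage problem, where vertices arrive with their incident edges, at most $k$ of them are held, and discards are final. Holding the $k$ largest degrees is $\frac12$-competitive. Ausiello, Boria, Giannakos, Lucarelli and Paschos did better on regular graphs and asked what survives without regularity. We answer this question for deterministic algorithms.

If the second endpoint of an edge is discovered only when it arrives, then $\frac12$ is optimal, even on planar bipartite graphs. In the same model, the optimal ratio for degrees between $\delta\ge1$ and $\Delta$ is $\frac12+\Theta(\sqrt{\delta/\Delta})$ when the number $n$ of vertices is known, and $\frac12+\Theta(\delta/\Delta)$ when it is not. We also determine the possible gain over $\frac12$, up to an absolute factor, on every class closed under subgraphs and disjoint unions. If an arriving vertex names its neighbours, a small constant gain is possible on all graphs. Finally, regular graphs of known order admit the ratio $1-\frac{k}{2n}$, and the coefficient of $k/n$ cannot be improved, even with names and randomization.

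## 1 Introduction

An instance of the *maximum $k$-vertex coverage* (MkVC) problem consists of a simple graph $G=(V,E)$ on $n$ vertices and an integer $k<n$. The goal is to choose $k$ vertices incident to as many edges as possible.

We work in the online model of Ausiello et al. [1]. The vertices $v_1,\dots,v_n$ are released one at a time, each with all its incident edges. After every step the algorithm holds at most $k$ released vertices, and the others are lost for good. The set $V$ is known in advance unless we say otherwise. As in [4, 5], an algorithm may remember what it has seen, and ours record which edges have appeared.

In [1], MkVC is treated as the special case of maximum $k$-coverage whose elements are the edges. Accordingly, an edge is for us a label, and its second endpoint is discovered when that endpoint is released. The description in [1] can also be read as giving the names of all neighbours of $v_t$ at step $t$. We call this the *named variant* and treat it separately.

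In [1], the ratio $\frac12$ of the largest-degree rule is raised to $0.55$ on regular graphs and to $0.6075$ on regular bipartite graphs. For small $k/n$ the guarantee on regular graphs is about $1-k/n$. Relaxing regularity, and reaching general graphs, is left there as the main open problem. The published version [2] adds an upper bound tending to $\frac23$ for deterministic algorithms on general graphs. We know of no later improvement of either $\frac12$ or $\frac23$.

For general set systems, the ratio $\frac14$ is obtained in [9], and a budgeted version is studied in [8]. A ratio tending to $0.3178$ is given in [5] for all monotone submodular objectives. The deterministic upper bound $\frac12$ appears in [1] for set systems and in [4] for submodular objectives. The adversary of [1] releases one set containing everything the algorithm holds, which a single vertex of a simple graph cannot do in general. Our deterministic adversaries adapt this idea, using many vertices for the purpose.

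In Section 2 we show that $\frac12$ is optimal on general graphs, and we give an algorithm that beats it unless few vertices can absorb most edges of many others. In Section 3 we derive bounds of matching order for subgraph-closed classes and for graphs with degrees in $[\delta,\Delta]$, and we treat regular graphs. Section 4 deals with the named variant.

The following notation is used throughout. We write $d(v)$ for the degree of $v$ and $d(S)=\sum_{v\in S}d(v)$. A set $S$ covers $m(S)$ edges and contains $e(S)$ edges, so $m(S)=d(S)-e(S)$. We fix an optimal $k$-set $O$, put $OPT=m(O)$, and write $SOL$ for the value of the algorithm. Also, $x_+=\max\{x,0\}$.

The competitive ratio on a class is the infimum of $SOL/OPT$ over its graphs with at least one edge, all release orders and, unless $k$ is specified, all $k$. The *optimal ratio* is its supremum over deterministic algorithms. We use the constants $\theta=1/1600$ and $\kappa=\theta/2000$, which we have not optimized.

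Finally, for disjoint sets $A,B\subseteq V$, we say that $B$ *controls* $A$ if every vertex of $A$ has degree at least $2$ and more than half of its neighbours in $B$. This is a variant of the local majorities of [6]. Let $\sigma(G)$ be the least $\sigma\ge1$ such that $|A|\le\sigma|B|$ whenever $B$ controls $A$. For a class $\mathcal G$, let $\sigma(\mathcal G)=\sup_{G\in\mathcal G}\sigma(G)$.

## 2 Maximum k-vertex coverage in general graphs

We begin with three negative results. Each adversary first releases pairwise non-adjacent vertices, called *centres*. A centre is *open* as long as its neighbours have not been released.

**Proposition 1.** *For $k\ge2$, no deterministic algorithm has ratio greater than $\frac12+\frac1k$, even if every component of the graph is an isolated vertex or some $K_{2,t}$.*

*Proof.* Let $n=6k$. Release $2k$ centres of degree $2$. While some discarded centre is open, release two leaves attached to it. When this stops, the held centres are exactly the open ones, and their number is some $u\le k$. If $u>0$, release two vertices adjacent to all of them. Finish with isolated vertices.

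Besides the $2u$ edges of these centres, the algorithm can cover only the edges of at most $k-u$ held leaves. Thus $SOL\le k+u$.

If $u\le2$, the claim follows from $OPT\ge2k$. Otherwise, the two common neighbours and $k-2$ discarded centres cover $2(k+u)-4$ edges. The ratio is then at most $\frac12+\frac1{k+u-2}$. $\square$

The same adversary works with other graphs in place of $K_{2,t}$.

**Proposition 2.** *Let $\delta\ge1$ and let $Q$ be a bipartite graph with sides of sizes $a\ge b$. Suppose that $\delta$ divides $a$ and that the $a$ vertices of the first side have degree $2\delta$. If $n$ is unknown, no deterministic algorithm has ratio greater than $1/(2-b/a)$ on disjoint unions of copies of $Q$ and $K_{\delta,2\delta}$. The same holds for known $n$ if isolated vertices may be added.*

*Proof.* Release $2k\delta$ centres of degree $2\delta$. While at least $\delta$ discarded centres are open, complete $\delta$ of them to a $K_{\delta,2\delta}$.

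When this stops, the number $u$ of open centres is a multiple of $\delta$, and more than $u-\delta$ of them are held. Every other held vertex has degree $\delta$. Put $x=a\lfloor\min\{u,k\}/a\rfloor$, so that $x\le k$ and $u\le x+a+\delta$. Complete $x$ open centres to copies of $Q$, and the rest to copies of $K_{\delta,2\delta}$. The vertices of this last phase cover only edges of those $u$ centres. Hence
$$SOL\le2\delta u+\delta(k-u+\delta)\le\delta(k+x+a+2\delta).$$

Now take the second sides of the copies of $Q$, together with $k-xb/a$ centres outside these copies. This gives
$$OPT\ge2\delta(x+k-xb/a)\ge\delta(k+x)(2-b/a).$$
Letting $k\to\infty$ proves the bound. For known $n$, pad with isolated vertices up to $n=6k\delta$. $\square$

For known $n$ and no isolated vertices we use the next bound.

**Proposition 3.** *Let $p,\delta\ge1$ be integers and let $p^2\delta$ divide $k$. There is a graph with degrees in $[\delta,p^2\delta]$ on which no deterministic algorithm has ratio greater than $\frac{p+1}{2p-1}$, even if it knows the graph up to isomorphism.*

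*Proof.* Release $2k$ centres of degree $p\delta$. Choose $k$ of them, including all held ones, and complete them to copies of $K_{p^2\delta,p\delta}$. This uses $k/p$ new vertices of degree $p^2\delta$. Complete the other centres to copies of $K_{\delta,p\delta}$, using new vertices of degree $\delta$.

Then $SOL\le kp\delta+k\delta$. The first $k/p$ new vertices and $k-k/p$ centres of the second kind give $OPT\ge k\delta(2p-1)$. $\square$

In all three constructions the damage is done by a small set controlling a large one. We now show that this is the only obstacle to beating $\frac12$.

At step $t$, let $W_t$ consist of $v_t$ and the $k$ held vertices. Let $c_t(v)$ count the neighbours of $v$ discarded before step $t$, and let $i_t(v)$ count its neighbours in $W_t\cup F_t$. Here $F_t$ is a set of unreleased vertices, which is **empty everywhere except in Section 4**.

Our algorithm adjusts the degree in two ways. It adds a bonus for edges that nobody else can still cover, and it subtracts a penalty $\pi_t(v)$ for shared edges.

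---

ALGORITHM SCORE($\pi$)

1. $H_k=\{v_1,\dots,v_k\}$;
2. **for** each released vertex $v_t$, $t>k$, **do**
3. &emsp; $W_t=H_{t-1}\cup\{v_t\}$;
4. &emsp; Choose $u_t\in W_t$ minimizing $s_t(v)=d(v)+\frac12c_t(v)-\pi_t(v)$;
5. &emsp; $H_t=W_t\setminus\{u_t\}$;

---

**Theorem 1.** *Let $\sigma\ge1$ and $\pi_t=(\theta/\sigma)\,i_t$. Without knowing $n$, ALGORITHM SCORE achieves the ratio $\frac12+\kappa/\sigma$ on every instance with $\min\{\sigma(G),k\}\le\sigma$.*

The proof rests on four claims. Since they are reused later, we allow any penalty with $0\le\pi_t\le\gamma\, i_t$, where $\gamma\le\frac14$, and we follow the run up to any step $N>k$.

Put $H=H_N$. Let $c(v)$ count the neighbours of $v$ discarded up to and including step $N$. Define
$$\tau=\max_ts_t(u_t),\qquad g_t=\tau-s_t(u_t),\qquad \eta=\max_t\pi_t(u_t),$$
$$K=\sum_{v\in H}c(v),\qquad Z=\frac K2-\sum_{v\in H}(\tau-d(v))_+ .$$
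Let $t_0$ be the first step with $g_t=0$. Since $i_t(v)\le d(v)$, we have
$$d(u_t)+\tfrac12c_t(u_t)\le\tfrac43\tau\quad\text{for all }t,\qquad\qquad\eta\le\tfrac43\gamma\tau. \tag{1}$$

**Claim 1.** *If all $F_t$ are empty, then every step $t$ with $g_t\le\eta$ satisfies*
$$\sum_{j=t}^Ni_j(u_j)\le4(Z+kg_t). \tag{2}$$

*Proof.* Put $z_j(v)=\frac12c_j(v)-(\tau-d(v))_+$ and $Z_j=\sum_{v\in H_{j-1}}z_j(v)$, so that $Z_{N+1}=Z$.

Every $v\in W_j$ has $d(v)+\frac12c_j(v)\ge\tau-g_j$, and hence $z_j(v)\ge-g_j$. In particular, $Z_t\ge-kg_t$. On the other hand,
$$z_j(u_j)\le d(u_j)+\tfrac12c_j(u_j)-\tau=\pi_j(u_j)-g_j\le\tfrac14i_j(u_j)-g_j.$$
Discarding $u_j$ adds $\frac12$ to $z$ at each of its neighbours in $W_j$. Therefore
$$Z_{j+1}-Z_j=z_j(v_j)-z_j(u_j)+\tfrac12i_j(u_j)\ge\tfrac14i_j(u_j).$$
Summing over $j\ge t$ gives (2). $\square$

The other three claims hold for arbitrary sets $F_t$, provided that (2) holds at all steps with $g_t\le\eta$. Taking $t=t_0$ in (2) gives
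$$Z\ge0,\qquad\sum_{t\ge t_0}i_t(u_t)\le4Z\le2K. \tag{3}$$

**Claim 2.** *Every $S\subseteq\{v_1,\dots,v_N\}$ satisfies*
$$d(H)+K-d(S)\ \ge\ (k-|S|)\tau+\frac K2+\sum_{v\in H\setminus S}(d(v)-\tau)_+-4\gamma\eta k.$$

*Proof.* Let $X=\sum_t(d(u_t)-\tau)_+$. We first show that $X\le Z+4\gamma\eta k$, which is clear if $X=0$. We always have $d(u_t)-\tau\le\pi_t(u_t)-g_t$. So the first step $t$ with $d(u_t)>\tau$ has $g_t\le\eta$, and (2) gives
$$X\le\gamma\sum_{j\ge t}i_j(u_j)\le4\gamma(Z+k\eta)\le Z+4\gamma\eta k.$$
The claim now follows from
$$d(H)+\frac K2=k\tau+Z+\sum_{v\in H}(d(v)-\tau)_+$$
and $d(S)\le|S|\tau+\sum_{v\in H\cap S}(d(v)-\tau)_++X$. $\square$

For the rest of this section, $N=n$. We assume $\tau>0$, since otherwise only isolated vertices are discarded. Put
$$\Phi=\frac K2+\sum_{v\in H\setminus O}(d(v)-\tau)_++e(O).$$
We have $2SOL=d(H)+K$ and $OPT-SOL\le d(O\setminus H)$. So Claim 2 and (1) give
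$$2SOL-OPT\ge\Phi-4\gamma\eta k,\qquad OPT-SOL\le2k\tau. \tag{4}$$
For $0<\beta\le1$ we shall conclude by means of the implication
$$2SOL-OPT\ge\frac{\beta k\tau}{200}\ \text{ and }\ OPT-SOL\le2k\tau\quad\Longrightarrow\quad\frac{SOL}{OPT}\ge\frac12+\frac\beta{2000}. \tag{5}$$
Indeed, with $\xi=\beta/200$, eliminating $k\tau$ gives $SOL/OPT\ge\frac{2+\xi}{4+\xi}\ge\frac12+\frac\xi{10}$.

It remains to bound $\Phi$ from below. Put $y(v)=(d(v)-\tau)_++\frac12c(v)$, so that $\sum_{v\in H\setminus O}y(v)\le\Phi$. For $v=v_j$, let $t(v)=\max\{j,t_0\}$ and $\ell(v)=g_{t(v)}$.

**Claim 3.**

*(a) $|H\setminus O|\ge\frac k2-\frac{3\Phi}{2\tau}$.*

*(b) If $v\in H\cap W_t$, then $\pi_t(v)\le y(v)+g_t$ and $d(v)\ge\tau-y(v)-g_t$.*

*(c) $\sum_{v\in H}\ell(v)\le\sum_{t>t_0}\pi_t(u_t)$.*

*Proof.* (a) An edge at $H\cap O$ ends in $H\cap O$, at a discarded vertex, or in $H\setminus O$. Thus $d(H\cap O)\le2e(O)+K+d(H\setminus O)$. Since $Z\ge0$,
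$$k\tau\le d(H)+\tfrac K2\le2e(O)+\tfrac32K+2d(H\setminus O)\le3\Phi+2\tau|H\setminus O|.$$

(b) Both inequalities follow from $d(v)+\frac12c(v)-\pi_t(v)\ge s_t(v)\ge\tau-g_t$.

(c) The sum of $\ell$ over $H_{t_0}$ is zero. Let $t>t_0$. The vertex $u_t$ belongs to $W_{t(u_t)}$ and $t(u_t)\le t$, so $d(u_t)+\frac12c_t(u_t)\ge\tau-\ell(u_t)$. Hence $\ell(v_t)=g_t\le\ell(u_t)+\pi_t(u_t)$. So step $t$ raises the sum by at most $\pi_t(u_t)$. $\square$

**Claim 4.** *Let $0<\beta\le\frac14$. Suppose that $\pi_{t_0}\ge\beta i_{t_0}$, that $\pi_t=\beta i_t$ for $t>t_0$, and that $\Phi<\beta k\tau/100$. Then there are a step $t$ and sets $A\subseteq H\cap W_t$ and $B=H\setminus W_t$ such that $|A|>|B|/\beta$, and every $v\in A$ has degree at least $\frac{15}{16}\tau$ and at least $\frac23d(v)\ge\frac58\tau$ neighbours in $B\setminus F_t$.*

*Proof.* Let $t\ge t_0$ be the last step with $g_t\le\beta\tau/8$. The vertices of $B$ are released after step $t$, so they have $\ell(v)>\beta\tau/8$. By Claim 3(c) and (3), $\sum_{v\in H}\ell(v)\le2\beta K\le4\beta\Phi$. Hence $|B|\le32\Phi/\tau<0.32\beta k$.

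Let $A$ consist of the vertices of $H\setminus(O\cup B)$ with $y(v)\le\beta\tau/8$. By Claim 3(a),
$$|A|\ge\frac k2-\Big(\frac32+32+\frac8\beta\Big)\frac\Phi\tau>0.33k>\frac{|B|}\beta.$$

For $v\in A$, Claim 3(b) gives $i_t(v)\le\tau/4$ and $d(v)\ge\frac{15}{16}\tau$. Also $c(v)\le2y(v)\le\tau/16$. A neighbour of $v$ outside $B\setminus F_t$ is eventually discarded or lies in $W_t\cup F_t$. So there are at most $\frac5{16}\tau\le\frac13d(v)$ such neighbours. $\square$

*Proof of Theorem 1.* Take $\gamma=\beta=\theta/\sigma$. As $d\ge c_t+i_t$, a vertex with a discarded neighbour has score at least $\frac32$. So if $\tau<\frac32$, no edge loses both endpoints and the solution is optimal.

Let $\tau\ge\frac32$ and suppose that $\Phi<\beta k\tau/100$. In Claim 4, the vertices of $A$ have degree greater than $1$, so $B$ controls $A$. Both sets are non-empty and $|A|\le k$. Thus $|A|\le\min\{\sigma(G),k\}\,|B|\le|B|/\beta$, a contradiction.

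So $\Phi\ge\beta k\tau/100$. By (1), $4\gamma\eta k\le8\beta^2k\tau\le\beta k\tau/200$. Now (4) and (5) finish the proof. $\square$

By Proposition 1 and Theorem 1 with $\sigma=k$, the optimal ratio on general graphs lies between $\frac12+\frac\kappa k$ and $\frac12+\frac1k$ for each $k\ge2$.

## 3 Maximum k-vertex coverage in classes of graphs

### 3.1 Subgraph-closed classes

**Theorem 2.** *Let $\mathcal G$ be closed under subgraphs and disjoint unions, and let $\sigma=\sigma(\mathcal G)$. If $\sigma=\infty$, the optimal ratio on $\mathcal G$ is $\frac12$. Otherwise it lies between $\frac12+\frac\kappa\sigma$ and $\frac12+\frac1{2\sigma}$.*

*Proof.* The lower bounds come from the largest-degree rule and Theorem 1. The upper bound is trivial if $\sigma=1$.

Otherwise, take a graph of $\mathcal G$ in which $B$ controls $A$ and $|A|>|B|$. Every vertex of $A$ has at least two neighbours in $B$. Keeping exactly two such edges for each gives a bipartite graph $Q\in\mathcal G$ with sides $A$ and $B$. The class also contains $K_{1,2}$ and $K_1$. Proposition 2 with $\delta=1$ bounds the ratio by
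$$\frac1{2-|B|/|A|}\le\frac12+\frac{|B|}{2|A|}.$$
Let $|A|/|B|$ tend to $\sigma$. $\square$

For example, the graphs of maximum degree at most $\Delta\ge2$ have $\sigma=\Delta/2$, attained by $K_{2,\Delta}$. Their optimal ratio is therefore $\frac12+\Theta(1/\Delta)$.

**Corollary 1.** *On a class closed under minors and disjoint unions, the optimal ratio exceeds $\frac12$ if and only if the class omits some $K_{2,t}$.*

*Proof.* Necessity follows from $\sigma(K_{2,t})\ge t/2$.

Conversely, suppose that $K_{2,t}$ is omitted. Form $Q$ as above and replace each vertex of $A$ by an edge between its two neighbours. This gives a multigraph on $B$ with multiplicities below $t$, whose underlying simple graph is in the class. The graphs of a proper minor-closed class have bounded average degree [7], so $|A|/|B|$ is bounded. $\square$

### 3.2 Graphs of bounded degree ratio

We next measure how the ratio decays as regularity is relaxed. Here it matters whether $n$ is known.

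**Theorem 3.** *Let $1\le\delta\le\Delta$ be integers. On graphs with all degrees in $[\delta,\Delta]$, the optimal ratio $\rho$ satisfies*
$$\frac\kappa8\sqrt{\frac\delta\Delta}\le\rho-\frac12\le3\sqrt{\frac\delta\Delta}\quad\text{if $n$ is known},\qquad\quad\frac{\kappa\delta}{2\Delta}\le\rho-\frac12\le\frac{2\delta}\Delta\quad\text{if it is not}.$$

For known $n$, the algorithm tries to make room for the last vertices, each of which has at least $\delta$ edges. Put
$$\varepsilon=\sqrt{\delta/\Delta},\qquad\Lambda=\sqrt{\delta\Delta},\qquad\beta=\theta\varepsilon,\qquad q=\lfloor k/8\rfloor.$$
The run is *low* as long as every discarded vertex had score below $\Lambda$ when it was discarded. A held vertex is *cheap* if at most $\delta/4$ of its neighbours were released before it or have been discarded.

---

ALGORITHM SCORE-END

1. Run ALGORITHM SCORE, with $\pi_t=\max\{\beta i_t,\ \theta\min\{i_t,\delta\}\}$ if the run is low before step $t$, and with $\pi_t=\beta i_t$ otherwise;
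2. **if** $n-q>k$ and, after step $n-q$, the run is low and at least $q$ held vertices are cheap **then**
3. &emsp; Stop the run, discard $q$ cheap vertices, and keep the last $q$ vertices;

---

*Proof of Theorem 3.* Suppose first that $n$ is unknown. Counting the edges between $A$ and $B$ gives $\sigma(G)\le2\Delta/\delta$, so Theorem 1 gives the lower bound. The upper bound is trivial if $\Delta<2\delta$. Otherwise, Proposition 2 with $Q=K_{a,2\delta}$ and $a=\delta\lfloor\Delta/\delta\rfloor$ gives $\rho-\frac12\le1/\lfloor\Delta/\delta\rfloor\le2\delta/\Delta$.

Now let $n$ be known. Proposition 3 with $p=\lfloor1/\varepsilon\rfloor$ gives $\rho-\frac12\le\frac3{4p-2}\le\frac3{p+1}\le3\varepsilon$.

For $k<8$, the lower bound follows from Theorem 1 with $\sigma=8$. For $k\ge8$, we verify the hypotheses of (5) for ALGORITHM SCORE-END. We take $\gamma=\theta$. Note that $q\ge k/16$, and that (1) gives $\tau\ge\frac34\delta$ and $\eta\le\theta\max\{\delta,2\varepsilon\tau\}$.

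*Case 1: Line 3 is not executed and $\tau\ge\Lambda$.* Then $\delta\le\varepsilon\tau$, so $\eta\le2\beta\tau$. After step $t_0$ the run is not low, so the penalties are as required in Claim 4. The sets of that claim would satisfy
$$|A|\le\frac{8\Delta}{5\tau}|B|\le\frac2\varepsilon|B|\le\frac{|B|}\beta,$$
which is impossible. Hence $\Phi\ge\beta k\tau/100$, and (4) gives both hypotheses of (5).

In the remaining cases $\tau<\Lambda$, so $\beta\tau\le\theta\delta$ and $\eta\le2\theta\delta$.

*Case 2: Line 3 is not executed and $\tau<\Lambda$.* Consider $v\in H$ with $y(v)+\ell(v)\le\theta\delta/8$. Claim 3(b) gives $i_{t(v)}(v)\le\delta/8$, and also $c(v)\le2y(v)\le\delta/8$. A neighbour released before $v$ lies in $W_{t(v)}$ or is discarded.

So if $n-q>k$, then $v$ was cheap after step $n-q$ or is one of the last $q$ vertices. There are thus at most $2q$ such vertices $v$. By Claim 3(c) and (3), the sum of $y+\ell$ over $H\setminus O$ is at most $\Phi+2\theta K\le2\Phi$. Therefore
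$$|H\setminus O|\le\frac k4+\frac{16\Phi}{\theta\delta}.$$
This also holds if $n-q\le k$, because then $|H\setminus O|\le n-k\le q$.

Comparing with Claim 3(a) gives $\frac k4\le\frac{17\Phi}{\theta\delta}$. By (4),
$$2SOL-OPT\ge\theta\delta k\Big(\frac1{68}-8\theta\Big)\ge\frac{\beta k\tau}{200},\qquad OPT-SOL\le2k\tau.$$

*Case 3: Line 3 is executed.* Take $N=n-q$, and let $L$ be the set of the last $q$ vertices. At least $K$ edges leave $H\cup L$, so $2m(H\cup L)\ge d(H)+K+d(L)$. Claim 2 with $S=O\setminus L$ yields
$$2m(H\cup L)-OPT\ge|O\cap L|\,\tau+d(L\setminus O)-4\theta\eta k\ge\tfrac34\delta q-8\theta^2\delta k.$$

An edge lost in Line 3 joins one of the $q$ cheap vertices to a previously discarded vertex, or joins two of them. In the latter case charge it to its later endpoint. This shows that $SOL\ge m(H\cup L)-\delta q/4$. Hence
$$2SOL-OPT\ge\frac{\delta k}{64}-8\theta^2\delta k\ge\frac{\beta k\tau}{200}.$$
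Finally, (1) gives $OPT-SOL\le\frac43k\tau+\frac14\delta q\le2k\tau$. $\square$

### 3.3 Regular graphs

On regular graphs, the loss of about $k/n$ in [1] can be halved by the standard method of conditional expectations.

**Proposition 4.** *On regular graphs with known $n$, a deterministic algorithm achieves the ratio $1-\frac k{2n}$ without ever dropping a held vertex.*

*Proof.* Let $\Delta$ be the degree. A uniformly random $k$-set $S$ has $\mathbb E\,e(S)\le\frac{n\Delta}2\cdot\frac{k^2}{n^2}$.

Given the decisions so far, the conditional expectation of $e(S)$ depends on the graph only through three numbers. These count the edges inside the held set, the edges from it to unreleased vertices, and the edges between unreleased vertices. All are known, the last being $n\Delta/2$ minus the number of edges seen.

So each vertex can be accepted or rejected without increasing this expectation. This gives $SOL\ge k\Delta(1-\frac k{2n})$, while $OPT\le k\Delta$. $\square$

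Swaps, names and randomization together cannot reduce the coefficient of $k/n$ any further. The proof hides an independent set among candidates that are eliminated at random, in the spirit of the winner-picking problem of [3].

**Theorem 4.** *Let $T\ge64$ divide $k$, and let $k(2T^2)^T$ divide $n$. Even in the named variant, every randomized algorithm has expected ratio at most*
$$1-\Big(1-\frac8{\sqrt T}\Big)\frac k{2n}$$
*on some fixed $(n-k)$-regular graph with $n$ vertices and some fixed release order.*

*Proof.* By averaging, it suffices to give a random instance that is hard for every deterministic algorithm.

Split $V$ into $n/k$ *parts*, and each part into $T$ *blocks* of size $k/T$. In stage $j$, release the $j$-th block of every part. Let $\mathcal P_1$ contain all parts. For $j<T$, let $\mathcal P_{j+1}$ be a uniformly random subfamily of $\mathcal P_j$ of size $|\mathcal P_j|/T^2$. All these sizes are multiples of $2^T$. The $j$-th block of a part is *live* if the part is in $\mathcal P_j$.

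We link blocks in two ways.

- A live block is linked to all other blocks of its part.
- For $j<T$, the parts of $\mathcal P_j\setminus\mathcal P_{j+1}$ are split, by a fixed rule, into groups of $2^{T-1-j}$. For each $j'>j$, the $j'$-th blocks of a group are linked as a hypercube of dimension $T-1-j$.

Every block has $T-1$ links. Join two vertices in $G$ if their blocks are distinct and not linked. Then $G$ is $(n-k)$-regular. A part of $\mathcal P_T$ is independent, so $OPT=k(n-k)$. Moreover, the neighbourhoods revealed up to stage $j$ depend only on $\mathcal P_1,\dots,\mathcal P_j$.

At the end of stage $j<T$, at most $\sqrt T$ parts contain $k/\sqrt T$ or more held vertices. Given the past, each of them lies in $\mathcal P_{j+1}$ with probability at most $T^{-2}$. So, with probability at least $1-1/\sqrt T$, this happens at no stage. In that event, the final solution $S$ contains at most $k/\sqrt T+k/T\le2k/\sqrt T$ vertices from the live blocks of any one part.

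Assume this event, and count the ordered pairs in $S\times S$ that are not edges. At most $k^2/T$ lie within a block, and at most $4k^2/\sqrt T$ come from links of the first kind.

For the hypercube links, let $x_a$ be the fraction of block $a$ that lies in $S$, and let $w_a$ be the sum of $x_b$ over its hypercube neighbours $b$. We have $\sum_ax_a\le T$, and two distinct vertices of a hypercube have at most two common neighbours. Expanding the square therefore gives $\sum_ax_aw_a^2\le2T^2+T^2$. By Cauchy–Schwarz, $\sum_ax_aw_a\le\sqrt3\,T^{3/2}$. So these links contribute at most $\sqrt3\,k^2/\sqrt T$ pairs.

In total, $2e(S)\ge|S|^2-7k^2/\sqrt T$. Since $|S|\le k\le n-k$, we get
$$SOL=|S|(n-k)-e(S)\le k(n-k)-\frac{k^2}2\Big(1-\frac7{\sqrt T}\Big).$$
Outside the event we use $SOL\le OPT$. Thus $\mathbb E\,SOL\le OPT-\frac{k^2}2(1-8/\sqrt T)$, and the theorem follows from $OPT\le kn$. $\square$

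## 4 Maximum k-vertex coverage with named neighbours

Propositions 1–3 choose second endpoints after seeing what the algorithm holds. This freedom is essential. With names, an algorithm can recognize a dangerous vertex before it arrives.

**Theorem 5.** *In the named variant, a deterministic algorithm achieves the ratio $\frac12+\kappa$ on all graphs.*

*Proof.* Put
$$M_t=\max_{k<j\le t}\ \min_{v\in W_j}\big(d(v)+\tfrac12c_j(v)\big).$$
Let $F_t$ consist of the unreleased vertices with more than $3M_t$ neighbours among $v_1,\dots,v_t$. Run ALGORITHM SCORE with $\pi_t=\theta i_t$, and take $\gamma=\beta=\theta$ and $N=n$. By the choice of $u_t$ and by (1),
$$\tau-g_t\le M_t\le\tfrac43\tau.$$

We first establish (2). Let $g_t\le\eta$. Since $\eta\le\tau/3$, we have $M_j\ge\frac23\tau$ for all $j\ge t$. So the vertices of these sets $F_j$ have degree greater than $\tau$.

Let $f_j$ count the neighbours of $u_j$ in $F_j$. The computation of Claim 1 now gives
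$$Z_{j+1}-Z_j\ge\big(z_j(v_j)+g_j\big)+\tfrac14i_j(u_j)-\tfrac12f_j.$$
The bracket is non-negative, and it is at least $\frac12c_j(v_j)$ if $d(v_j)\ge\tau$. For $j\ge t$, each edge counted by $f_j$ is later counted by $c_{j'}(v_{j'})$, where $d(v_{j'})>\tau$. So, on summing over $j\ge t$, the brackets pay for the terms $\frac12f_j$. Together with $Z_t\ge-kg_t$, this proves (2).

Claims 2–4 therefore apply. In Claim 4, a vertex of $B\setminus F_t$ has at most $3M_t\le4\tau$ neighbours in $A$. Hence $\frac58\tau|A|\le4\tau|B|$, contradicting $|A|>|B|/\theta$.

Thus $\Phi\ge\theta k\tau/100$. As $4\theta\eta k\le\theta k\tau/200$, the theorem follows from (4) and (5). $\square$

## 5 Conclusions

When second endpoints are hidden, the deterministic improvements of [1] do not extend to general graphs. We have determined, up to absolute factors, how much gain over $\frac12$ remains for every degree range and for every class closed under subgraphs and disjoint unions. The constants in our algorithms are small, and the exact ones remain open. The optimal ratio of the named variant on general graphs is also open, as is the optimal ratio on regular graphs for a fixed value of $k/n$.
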